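\documentclass[a4paper]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\val}{\operatorname{val}}

\begin{document}
\title{Distribution-Free Adversarial Privacy\\ for Any Finite Secret and Any Bounded Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A data holder who sanitizes a dataset rarely knows the distribution behind it, yet must guard against an adversary who does. We determine what this costs. We consider $n$ i.i.d.\ records over finite alphabets, a private variable with $m$ values, a bounded distortion, and any bounded adversarial loss averaged over the records. A scheme may process the whole dataset and may use a model $P$. Its distortion is measured under $P$, but its privacy must hold under every distribution with the same prior on the private variable. We prove that this requirement can be met at the same distortion as privacy, under $P$ alone, against one explicit adversary: one who holds a list of order $n^2$ records containing the dataset. The equivalence holds up to an additive $\epsilon$ and a factor in $n$ that depends only on $\epsilon$ and $m$. For $\exp(kR)$ records with $k\to\infty$ conditionally i.i.d.\ attributes, we deduce a single-letter formula for the optimal tradeoff. For the MAP adversary it consists of finitely many convex programs. When $m\ge3$, the optimum can require a mechanism that beats both grouping records and randomizing them separately. We make no claim of computational efficiency.

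\textbf{Keywords-} Generative Adversarial Privacy; Information Theoretic Privacy; Distribution-Free Guarantees; Sample Complexity; Hypergraph Matchings
\end{abstract}

\section{Introduction}

Published datasets can reveal attributes that were never published. Deleting a private column does not help when the remaining columns predict it. Those columns must be distorted, and the data holder wants to distort them as little as possible.

{\bf Privacy with known statistics.}
When the joint law of the public variable $X$ and the private variable $Y$ is known, the best mechanism solves a convex program \cite{CF,SRP}. The resulting guarantee holds for that law and may fail for another.

{\bf Privacy learned from data.}
Huang, Kairouz, Chen, Sankar and Rajagopal \cite{GAP} proposed generative adversarial privacy (GAP) to remove this assumption. Their privatizer is trained on the dataset to be published, and is then judged against an adversary who knows the true law. On two scalar models with binary $Y$, their learned mechanisms come close to the optimal ones. Their framework allows general private variables and losses. It leaves open how much distortion is needed for a guarantee that does not depend on the statistics being right.

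{\bf The list adversary.}
There is a simple obstruction. A sample of size $n$ cannot distinguish a law $P$ from the uniform law on $N\gg n^2$ random draws from $P$. An adversary who knows the latter law knows a list of $N$ records that contains the dataset. We prove that this is the only obstruction.

\subsection{Our Contributions}
We work with i.i.d.\ records, finite alphabets, and distortions and losses in $[0,1]$. The adversary sees the entire release and is scored by its average performance over the records. Privacy is required under every law with a given prior on $Y$. Distortion is measured under a model $P$, which the scheme may use.

Our main result, Theorem~\ref{thm:main}, converts any scheme that resists the list adversary under $P$ into one that is private under all laws. The conversion loses an additive $\epsilon$ and needs a constant factor more records. The factor depends only on $\epsilon$ and the number $m$ of private values. It does not depend on $P$ or on the alphabet of $X$. One converted scheme serves all bounded losses at once. Together with the obstruction above, this reduces data-driven GAP to a game with known statistics.

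Theorem~\ref{thm:single} solves this game in single-letter form when $X$ has $k\to\infty$ conditionally i.i.d.\ attributes and there are $\exp(kR)$ records. For general losses, the formula includes an infimum over an integer parameter. For the maximum a posteriori (MAP) adversary, that parameter disappears (Theorem~\ref{thm:map}).

The formulas show how optimal schemes work. Each released row has several plausible owners. Some are actual records of the dataset, which we call \emph{anchors}. The row may describe these with unlimited precision. Any other plausible owner can be described with at most about $2\ln n$ nats. Grouping records uses only anchors, and randomizing records separately uses none. Proposition~\ref{prop:examples} gives an example with $m=3$ in which using both within one row halves the exponent of the number of records needed.

\subsection{Related Work}
Salamatian et al.\ \cite{Sal} and Diaz et al.\ \cite{Diaz} study mechanisms designed for a mismatched or estimated law. Their guarantees require that law to be close to the true one. In fair representation learning, Gitiaux and Rangwala \cite{GR} relate the certification of a given encoder to its $\chi^2$ mutual information, and \cite{FARE,Luo} construct finite-sample certificates. These are the closest predecessors of our work. They treat encoders applied to one record at a time, and do not identify the least distortion over all schemes.

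The easy direction of Theorem~\ref{thm:main} is the resampling argument of distribution-free inference \cite{Barber}. Lee and Barber \cite{LB} found the $n^2$ threshold for confidence intervals in regression. Their procedure also has validity under all laws and good performance under a correct model, as does testable learning \cite{RV}. Grouping records is the basis of microaggregation and $\ell$-diversity \cite{DM,MKGV}. Adversaries who know a population table appear in \cite{NAC}. The decomposition over sets of labels in Theorem~\ref{thm:map} follows the multimarginal description of the known-law problem in \cite{GJK}.

Our construction uses collision testing \cite{GoR}, soft covering \cite{Cuff}, the Pippenger--Spencer theorem \cite{PS,Kahn}, and the rounding of matchings by cutting alternating paths \cite{AFK,CVZ}.

\subsection{Outline}
Section~\ref{sec:model} defines the model and states the main theorem. Section~\ref{sec:general} derives it from two propositions about single rows. Section~\ref{sec:vector} gives the single-letter formulas and examples, and Section~\ref{sec:end} concludes. The longer proofs are in the appendices.

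\section{Distribution-Free Privacy Model}\label{sec:model}

\subsection{Formulation}
A record is a pair $W=(X,Y)\in\mathcal X\times\mathcal Y$, and we call $Y$ its label. Released values lie in $\mathcal Z$. All three sets are finite, and $|\mathcal Y|=m$. The distortion $d(x,z)\in[0,1]$ is also written $d(w,z)$. We fix a model $P$ for a record, with label prior $\pi>0$. Logarithms are natural, and distances between laws are in total variation.

A \emph{scheme} $g$ for $n$ records is any randomized map from $(W_1,\dots,W_n)$ to $Z^n=(Z_1,\dots,Z_n)$. Training a privatizer on the dataset and then applying it is one example. The distortion of $g$ is
\[
D(g)=\frac1n\sum_{i=1}^n\E\,d(W_i,Z_i),\qquad W_i\overset{\rm iid}{\sim}P .
\]
We describe the adversary by a \emph{gain} $u(y,\hat y)\in[0,1]$, which is one minus its loss. The action $\hat y$ ranges over an arbitrary set. When the records are i.i.d.\ from a law $P'$, the best adversary obtains
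\[
V_u(g,P')=\sup_{h_1,\dots,h_n}\frac1n\sum_{i=1}^n\E\,u\big(Y_i,h_i(Z^n)\big).
\]
Thus it knows $P'$ and $g$, but not the random choices of $g$. Without the release it obtains $V_u^0(P')=\sup_{\hat y}\E\,u(Y,\hat y)$. We study
\[
D_n(v)=\inf\big\{D(g):\ V_u(g,P')\le v\text{ for every $P'$ with label prior }\pi\big\}.
\]

The gain $\mathbf 1\{y=\hat y\}$ gives the MAP adversary. After rescaling, the model also covers squared loss and the $\alpha$-losses of \cite{GAP}. Log-loss is covered up to an arbitrarily small error. Indeed, requiring all predicted probabilities to be at least $\theta/m$ makes it bounded and changes its optimal value by at most $-\ln(1-\theta)$.

\subsection{The List Adversary}
Let $N\ge n$. Draw a list $\mathcal C=(C_1,\dots,C_N)$ of i.i.d.\ records from $P$, and an independent uniform injection $\sigma:[n]\to[N]$. The dataset is $W_i=C_{\sigma(i)}$. The \emph{list adversary} sees $Z^n$ and $\mathcal C$, including its labels, but not $\sigma$. Let $V_u^N(g)$ be its optimal average gain, and put
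\[
D^{\rm list}_{n,N}(v)=\inf\{D(g):V_u^N(g)\le v\}.
\]
This is a convex program involving only the law $P$.

\begin{Theorem}\label{thm:main}
For all $m$ and $\epsilon\in(0,1)$ there is a constant $C=C(m,\epsilon)$ such that the following holds for all finite $\mathcal X,\mathcal Z$, all $P$ and $d$, and every scheme $g$ for $n$ records.
\begin{itemize}
\item[(a)] If $N\ge mn^2/\epsilon^2$, then for every gain $u$,
\[
V_u^N(g)\le\sup\{V_u(g,P'):P'\text{ has label prior }\pi\}+\epsilon .
\]
\item[(b)] If $N\ge n$ and $n'\ge C\max\{n,\sqrt N\}$, there is a scheme $g^*$ for $n'$ records with $D(g^*)\le D(g)+\epsilon$ such that, for every law $P'$ and every gain $u$,
\[
V_u(g^*,P')\le\max\{V_u^N(g),V_u^0(P')\}+\epsilon .
\]
\end{itemize}
Consequently, for $v\ge V_u^0(P)$, $N=\lceil mn^2/\epsilon^2\rceil$ and $n'\ge C\sqrt N$,
\[
D_{n'}(v+2\epsilon)-\epsilon\ \le\ D^{\rm list}_{n,N}(v+\epsilon)\ \le\ D_n(v).
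\]
\end{Theorem}

\textit{Remark:} The scheme $g^*$ is built from $P$. A wrong model may increase its distortion, but the privacy guarantee still holds. The lower bound on $D_n$ applies to every scheme, including those that use no model.

\section{General Data Model}\label{sec:general}

\subsection{Theoretical Approach: Plans}
We summarize a scheme by the law of one released row and $q$ equally plausible explanations of it. An anchor is a record that belongs to the dataset in all $q$ explanations. It induces a partition $\tau$ of $[q]$, in which two explanations are together if they put the anchor in the same row. The anchor is therefore associated with exactly one row for each part $\beta\in\tau$.

Formally, let $\mathcal T$ be the set of partitions of $[q]$. A \emph{kind} is a pair $(\tau,\beta)$ with $\beta\in\tau\in\mathcal T$. A \emph{pattern} $p$ consists of labels $y_1,\dots,y_q$ and a set of kinds. The parts $\beta$ of these kinds must be disjoint, and the labels must be constant on each of them. An index $r\in[q]$ is \emph{covered} if it lies in one of these parts, and \emph{free} otherwise. Put
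\[
\val_u(p)=\sup_{\hat y}\frac1q\sum_{r=1}^q u(y_r,\hat y).
\]
A \emph{template} $(p,\mathbf a,z)$ consists of a pattern, a value $z\in\mathcal Z$, and a record $a_{\tau,\beta}$ for each kind in $p$, with the label of $\beta$. These records are its anchors. A \emph{row} $e=(p,\mathbf a,z,r)$ is a template together with an index $r\in[q]$.

\begin{Definition}
A \emph{$(q,\delta)$-plan for $n$ records} is a joint law of a row $e$ and a variable $f$, as follows. The index $r$ is uniform and independent of the template. If $r$ is covered, then $f=\bot$ and the \emph{owner} of the row is the anchor covering $r$. Otherwise $f$ is a record with label $y_r$, and it is the owner. For some event $\mathcal G$ of probability at least $1-\delta$, we require:
\begin{itemize}
\item[(P1)] The owner has law $P$. For all $w$ and $\tau$, the number
$\tilde P(w,\tau)=\Pr[(\tau,\beta)\in p,\ a_{\tau,\beta}=w]$
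is the same for all $\beta\in\tau$.
\item[(P2)] For every $(p,r)$ and any $j\ge2$ of the records among the anchors and $f$,
\[
\Pr[\mathcal G,\ p,\ r,\ \text{these records equal }w_1,\dots,w_j]\le(\delta n)^{j-1}\prod_{i=1}^jP(w_i).
\]
\item[(P3)] For every row $e$ and record $w$, $\ \Pr[\mathcal G,\ e,\ f=w]\le\delta n^2\Pr[e]\,P(w)$.
\end{itemize}
The plan has distortion $\E\,d(\mathrm{owner},z)$ and value $\E\val_u(p)$.
\end{Definition}

Condition (P2) says that the records can be found together in a sample of size $n$. Condition (P3) says that the row, including its anchors, carries at most about $2\ln n$ nats about $f$.

\begin{Proposition}\label{prop:extract}
For all $m,q,\delta$ there is a constant $C$ with the following property. For every scheme $g$ for $n$ records, every $N\ge n$, and every $n'\ge C\max\{n,\sqrt N\}$, there is a $(q,\delta)$-plan for $n'$ records with distortion $D(g)$ and value at most $V_u^N(g)+\sqrt{m/q}$ for all $u$.
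\end{Proposition}

\textit{Proof sketch:} The explanations are $q$ independent samples from the posterior of the list adversary. A record that is not an anchor is absent from some explanation. From the viewpoint of that explanation, it is one of at most $N$ draws independent of the release. This leads to (P3). See Appendix~\ref{app:extract}.

\subsection{Data-driven Approach: Realizing a Plan}
\begin{Proposition}\label{prop:realize}
For all $m,q,\epsilon$ there is $\delta>0$ with the following property. For every $(q,\delta)$-plan for $n\ge1/\delta$ records, there is a scheme $g^*$ for $n$ records such that, for all $P'$ and $u$,
\[
D(g^*)\le\E\,d(\mathrm{owner},z)+\epsilon,\qquad
V_u(g^*,P')\le\max\{\E\val_u(p),V_u^0(P')\}+\epsilon .
\]
\end{Proposition}

\textit{Proof sketch:} Rows share anchors, so an adversary can combine evidence across rows. Moreover, a test can only certify approximate agreement with the model, and a small error in every row can add up to a linear number of bits. We therefore construct an ideal release against which every adversary has exponentially small probability of doing well. We then generate this release one row at a time from real records. One collision test bounds the second moment of the likelihood ratio between the real and ideal releases by a sufficiently small exponential. See Appendix~\ref{app:realize}.

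\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Given $\mathcal C$, the dataset is a sample without replacement. Its law is within $n^2/(2N)$ of that of an i.i.d.\ sample from the empirical law of $\mathcal C$. Adjusting the label frequencies changes this empirical law into a law $P'$ with prior $\pi$, at expected distance at most $\frac12\sqrt{m/N}$. For fixed $\mathcal C$, the list adversary is an ordinary adversary for $P'$. The total error is at most $n^2/(2N)+\frac n2\sqrt{m/N}\le\epsilon$.

(b) Take $q=\lceil4m/\epsilon^2\rceil$, and take $\delta$ from Proposition~\ref{prop:realize} with error $\epsilon/2$. Apply Proposition~\ref{prop:extract}, enlarging $C$ so that $C\ge1/\delta$, and realize the resulting plan.

The final inequalities follow because $V_u^0(P')=V_u^0(P)\le V_u^N(g)$ whenever $P'$ has prior $\pi$.
\end{proof}

\section{Memoryless Vector Model}\label{sec:vector}
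Now suppose that, given $Y=y$, the variable $X$ consists of $k$ i.i.d.\ attributes with law $Q_y$ on a fixed finite alphabet. Released values are also vectors of length $k$ over a fixed finite alphabet. Distortion is the average of a per-attribute distortion $d\in[0,1]$. This product structure describes only the model $P$. Privacy is still required under all laws with prior $\pi$. Let the number of records satisfy $(\ln n_k)/k\to R\in(0,\infty)$.

\subsection{Arbitrary Bounded Losses}
A pattern $p$ has one \emph{entry} for each of its kinds and one for each free index. An entry is a single-attribute random variable. Write $X_r$ for the entry belonging to index $r$, so indices covered by the same kind share an entry. For a set $G$ of entries, let $T(G)$ be the sum of their entropies minus their joint entropy. Define $c_p(R)$ as the minimum of $\frac1q\sum_r\E\,d(X_r,Z)$ over joint laws with $X_r\sim Q_{y_r}$ and
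\begin{equation}\label{eq:rates}
\begin{aligned}
T(G)&\le(|G|-1)R&&\text{for each nonempty $G$ with at most one free entry},\\
I(X_r;\,\text{anchor entries},Z)&\le2R&&\text{for each free }r.
\end{aligned}
\end{equation}
This is a convex program, and independent variables are feasible for it.

A probability distribution $t$ on patterns is \emph{balanced} if the following two conditions hold. First, $y_r$ has law $\pi$ when $r$ is uniform. Second, for all $\tau$ and $y$, the probability that $(\tau,\beta)$ occurs with label $y$ is the same for all $\beta\in\tau$. Let
\[
F_q(R,v)=\min\Big\{\sum_pt_pc_p(R):\ t\text{ balanced},\ \sum_pt_p\val_u(p)\le v\Big\},
\]
with value $+\infty$ if there is no such $t$.

\begin{Theorem}\label{thm:single}
In the memoryless vector model, for every gain $u$ and every $v>V_u^0(P)$,
\[
\lim_{k\to\infty}D_{n_k}(v)=\inf_{q\ge1}F_q(R,v).
\]
\end{Theorem}
The proof is in Appendix~\ref{app:single}.

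\subsection{The MAP Adversary}
For $H\subseteq S\subseteq\mathcal Y$ with $S\ne\emptyset$, take one entry $X_y\sim Q_y$ for each $y\in S$. Treat those in $H$ as anchor entries and the others as free. Let $c_{S,H}(R)$ be the minimum of $\sum_{y\in S}\E\,d(X_y,Z)$ subject to \eqref{eq:rates}.

\begin{Theorem}\label{thm:map}
In the memoryless vector model, for the MAP adversary and $v>\max_y\pi_y$,
\[
\lim_{k\to\infty}D_{n_k}(v)=\min\Big\{\sum_{S,H}t_{S,H}c_{S,H}(R):\ t\ge0,\ \sum_{S\ni y,\,H}t_{S,H}=\pi_y\ \ \forall y,\ \ \sum_{S,H}t_{S,H}\le v\Big\}.
\]
\end{Theorem}

\begin{proof}
We compare this program with $F_q$. Split each pattern into layers, where layer $j$ contains the $j$th index with label $y$, for every $y$ that occurs at least $j$ times. There are $q\val_u(p)$ layers. Each determines a pair $(S,H)$, and its entries inherit \eqref{eq:rates}. Giving each layer of $p$ mass $t_p/q$ shows that the displayed minimum is at most $F_q(R,v)$.

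Conversely, let $q=m!$. Choose $(S,H)$ with probability $|S|t_{S,H}$. Let $\tau$ split $[q]$ into $|S|$ equal intervals, and assign the labels of $S$ to them by a uniform bijection. Include the kind $(\tau,\beta)$ when $\beta$ receives a label in $H$. This distribution is balanced. Its patterns have value $1/|S|$, and using $X_y$ for all indices with label $y$ gives cost $c_{S,H}(R)/|S|$. Hence $F_q(R,v)$ is at most the displayed minimum.
\end{proof}

\subsection{Illustration of Results}
Let $\pi$ be uniform and let $v\downarrow1/m$, which is the limit of perfect privacy. The mass in Theorem~\ref{thm:map} concentrates on $S=\mathcal Y$, so the distortion tends to $\min_Hc_{\mathcal Y,H}(R)/m$. The choice $H=\mathcal Y$ groups one record of each label. The choice $H=\emptyset$ randomizes each record separately at rate $2R$. Both can be suboptimal.

\begin{Proposition}\label{prop:examples}
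\begin{itemize}
\item[(a)] Let $m=3$. Let $Q_1$ be uniform on four symbols, and let $Q_2=Q_3$ be uniform on two other symbols. Let $z$ range over two-element sets, with $d(x,z)=\mathbf 1\{x\notin z\}$. Then $c_{\mathcal Y,\{1\}}(R)=0$ for $R\ge\frac12\ln2$. Both $c_{\mathcal Y,\emptyset}(R)$ and $c_{\mathcal Y,\mathcal Y}(R)$ are positive for $R<\ln2$.
\item[(b)] Let every $Q_y$ be uniform on $\{\pm1\}$, with Hamming distortion. If $R<1/8$ and $m>(\ln2)/R$, then
$c_{\mathcal Y,\{1\}}(R)<c_{\mathcal Y,\emptyset}(R)<c_{\mathcal Y,\mathcal Y}(R)$.
\item[(c)] In the model of (b), for every $m$,
$\ \lim_{R\downarrow0}\min_Hc_{\mathcal Y,H}(R)/m\ge\frac12(1-m^{-1/2})$.
\end{itemize}
\end{Proposition}

\begin{proof}
(a) Zero distortion means $X_2=X_3$ and $Z=\{X_1,X_2\}$. Then $I(X_1;Z)=2\ln2$ and $I(X_2;X_3)=\ln2$, so both extreme choices need $R\ge\ln2$. For $H=\{1\}$, take $X_1$ independent of $X_2=X_3$. The only remaining constraint is $\ln2\le2R$.

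(b) The least information needed to attain correlation $b$ with a fair sign is $\phi(b)=\sum_{j\ge1}b^{2j}/(2j(2j-1))$. Choose $b>0$ with $\phi(b)=2R$. Then $c_{\mathcal Y,\emptyset}=m(1-b)/2$ and $b^2\le4R<1/2$. For $H=\mathcal Y$, the constraint on $T$ gives $\sum_yI(X_y;Z)\le(m-1)R+\ln2<2mR$. Convexity of $\phi$ gives the second inequality. For $H=\{1\}$, pass a fair sign $Z$ through independent symmetric channels, with correlation $1/\sqrt2>b$ for $X_1$ and $b$ for the others. This is feasible because $I(X_1;X_y)=\phi(b/\sqrt2)\le R$ for $y\ne1$.

(c) In any limit of feasible laws, the anchor entries are independent and each free entry is independent of $Z$. Hence $\E[Z\sum_yX_y]\le\sqrt m$.
\end{proof}

\textit{Remark:} In (c), $X$ is independent of $Y$, so the optimum with known statistics has zero distortion. The whole cost comes from not being able to trust the model.

\section{Concluding Remarks}\label{sec:end}
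For a finite private variable and bounded losses, distribution-free privacy is governed by one adversary with a list of order $n^2$ records. The agreement between learned and optimal mechanisms observed in \cite{GAP} cannot be guaranteed in high dimension without exponentially many records, and Theorems~\ref{thm:single} and~\ref{thm:map} give the exact tradeoff for memoryless vectors.

Several questions remain. The constant in Theorem~\ref{thm:main} is very large, and we do not know an efficient implementation. The distortion guarantee assumes a correct model, and it would be useful to know how much model error it tolerates. Adversaries with side information about particular individuals, and continuous private variables, are not covered.

\appendix
\section{Proof of Proposition~\ref{prop:extract}}\label{app:extract}

\textbf{Construction.}
Run the list experiment. Given $(\mathcal C,Z^n)$, draw $\sigma^1,\dots,\sigma^q$ independently from the posterior of $\sigma$. Each triple $(\mathcal C,Z^n,\sigma^r)$ has the law of $(\mathcal C,Z^n,\sigma)$. Put $W_i^r=C_{\sigma^r(i)}$.

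Call a list position $c$ an \emph{anchor position} if it lies in the range of every $\sigma^r$. Its type $\tau(c)$ is the partition of $[q]$ according to the value of $(\sigma^r)^{-1}(c)$. Choose $I\in[n]$ uniformly and independently. The pattern $p$ has the labels of $W_I^1,\dots,W_I^q$. For each anchor position $c$ among $\sigma^1(I),\dots,\sigma^q(I)$, it has the kind $(\tau(c),\{r:\sigma^r(I)=c\})$.

Let $\Gamma$ consist of $I$, $Z^n$, and the set of all anchor positions with their records and types. Resample the tuple of anchor positions of row $I$ from its conditional law given $(\Gamma,p)$, independently of everything else. Let $\mathbf a$ be the records at the resampled positions, and let $z=Z_I$. Choose $r$ uniformly and independently, and set $f=W_I^r$ if $r$ is free. The resampling makes $\mathbf a$ and $f$ conditionally independent given $(\Gamma,p,r)$.

\textbf{Distortion, value and (P1).}
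Resampling preserves the law of $(p,\mathbf a,z)$. Hence $(\mathrm{owner},z)$ has the law of $(W_I,Z_I)$. Given $(\mathcal C,Z^n,I)$, the labels in $p$ are i.i.d.\ from the posterior of the list adversary. Their empirical law is at expected distance at most $\sqrt{m/q}$ from that posterior, which bounds the value. An anchor position of type $\tau$ occurs with each part $\beta\in\tau$ in exactly one row. So $\tilde P(w,\tau)$ is $1/n$ times the expected number of anchor positions with record $w$ and type $\tau$, whatever $\beta$ is.

\textbf{(P2).}
Suppose the $j$ records include $f=W_I^r$. The others occur at distinct further indices of the i.i.d.\ dataset $W^r$, which is independent of $I$. A union bound over those indices gives probability at most $n^{j-1}\prod_iP(w_i)$. If all $j$ records are anchors, use their law before resampling. The same argument then applies with an index covered by the first anchor. It suffices that $\delta n'\ge n$.

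\textbf{(P3).}
Let $\Pi$ be the number of patterns, let $\theta=\delta/(2q)$, and let $K$ be a large constant. Define
\[
\mathcal B_r(\Gamma,p)=\{w:\Pr[W_I^r=w\mid\Gamma,p]>KN\,P(w)\},
\]
taking this set to be empty for impossible $(\Gamma,p)$. It has $P$-measure at most $1/(KN)$. Let $\mathcal G$ fail when $r$ is free and $f\in\mathcal B_r(\Gamma,p)$. Conditional independence gives $\Pr[\mathcal G,e,f=w]\le KN\Pr[e]P(w)$. Thus (P3) holds if $\delta n'^2\ge KN$.

It remains to bound $\Pr[\mathcal G^c]$. Fix $r$ and $r'$, and condition on $(\sigma^{r'},W^{r'},Z^n)$. The list entries outside the range of $\sigma^{r'}$ are then i.i.d.\ from $P$. Apart from $I$, the variable $\Gamma$ is determined by a map $[n]\to\mathcal T\cup\{0\}$, which states the type of each record of $W^{r'}$ that is an anchor. For a fixed map, the union of the sets $\mathcal B_r(\Gamma,p)$ over $I$ and $p$ has measure at most $n\Pi/(KN)$. The number of outside entries in this union is binomial with mean at most $n\Pi/K$. The probability that it reaches $\theta n$ for some map is therefore at most
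\[
(|\mathcal T|+1)^n\big(3\Pi/(\theta K)\big)^{\theta n}\le\theta ,
\]
for $K$ large in terms of $m,q,\delta$. Distinct rows $i$ have distinct positions $\sigma^r(i)$. Hence the probability that $W_I^r\in\mathcal B_r(\Gamma,p)$ and $\sigma^r(I)$ is outside the range of $\sigma^{r'}$ is at most $2\theta$. If $r$ is free, then $\sigma^r(I)$ is outside the range of some $\sigma^{r'}$. So $\Pr[\mathcal G^c]\le2q\theta=\delta$. \qed

\section{Proof of Proposition~\ref{prop:realize}}\label{app:realize}

We prove the statement with $4\epsilon$ in place of $\epsilon$. We use the following form of the Pippenger--Spencer theorem \cite{PS,Kahn}.

\begin{quote}
For all $h$ and $\theta>0$ there is $\Delta_0$ such that the following holds for $\Delta\ge\Delta_0$. If an $h$-uniform hypergraph has maximum degree at most $\Delta$, and any two edges share at most one vertex, then its edges can be partitioned into at most $(1+\theta)\Delta$ matchings.
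\end{quote}

Put $\ell=\lceil2q/\epsilon^2\rceil$ and $\gamma=\epsilon^2/(q\ell)$. Choose $\eta$ small, then $\Delta$, $K$ and $B$ large, in that order, and put $\kappa=\gamma/(6K)$. All these depend only on $m,q,\epsilon$. In particular, with $H_2$ the binary entropy, we require $\eta<1/4$ and
\begin{equation}\label{eq:eta}
H_2(\sqrt\eta)+\sqrt\eta\ln(1/\eta)\le\gamma/4 .
\end{equation}
We choose $\delta$ last. Constants in $O(\cdot)$ depend only on $m$ and $q$. Terms $o(1)$ tend to zero with $\delta$, uniformly in $n\ge1/\delta$, the plan and $P'$.

\subsection*{Step 1: Roles, blocks and streams}
Put $\tilde P(w,0)=\Pr[f=w]$ and $\lambda=\Pr[f\ne\bot]$, and let $\mu$ be the law of $f$. By (P1), $\tilde P$ is a joint law of a record $w\sim P$ and a \emph{role} in $\mathcal T\cup\{0\}$.

The scheme shuffles the records uniformly. It gives each record $w$ an independent role from $\tilde P(\cdot\mid w)$, using role $0$ if $P(w)=0$. It sets aside $\lceil\eta n\rceil$ test records. From the rest it forms $B$ blocks of size $s=\lfloor(n-\lceil\eta n\rceil)/B\rfloor$. The \emph{anchor data} $A_b$ of block $b$ lists its records with their roles, with every record of role $0$ replaced by a blank. Under $P$, its entries are i.i.d.\ with a law that we call $\hat P$.

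Let $J=\lfloor(1-\eta)Bs\rfloor$, and form a stream $f_1,\dots,f_J$. Each element is $\bot$ with probability $1-\lambda$, independently. Otherwise it is the next unused record of role $0$ from the blocks. Form a test stream of length $J'=\lfloor\eta n/2\rfloor$ from the test records in the same way. If $\lambda<\eta$, both streams are instead simulated from $\mu$.

The scheme will abort if a stream runs out of records. Under $P$ this has probability $o(1)$. For the analysis, extend the supply by further independent records from the true conditional law of role $0$. Then, given all roles and anchor data, the two streams are independent and i.i.d.\ from a common law $\mu'$. If $P'=P$, then $\mu'=\mu$.

\subsection*{Step 2: Drawing rows from a block}
Consider the following \emph{planted} experiment. Draw $(e,f)$ from the plan. Place the anchors at uniformly chosen distinct positions of a block, giving $a_{\tau,\beta}$ role $\tau$. Fill the other positions independently from $\hat P$, and call the result $A^*$. From now on, templates and rows also specify the positions of their anchors. An anchor of kind $(\tau,\beta)$ at position $c$ uses the \emph{slot} $(c,\beta)$.

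Let $\nu_A$ be the law of $e$ given $A^*=A$. Under $\nu_A$, the index is uniform and independent of the template. Define
\[
L(f,e)=\Pr[f\mid e]/\mu(f),\qquad \alpha_A(f)=\sum_e\nu_A(e)L(f,e),
\]
with $L=0$ where it is undefined. If $A$ is impossible in the planted experiment, let $\nu_A$ be a fixed template without anchors, with a uniform index.

\begin{Lemma}\label{lem:plant}
The law of $(A^*,f)$ is within $o(1)$ of $\hat P^{s}\otimes\mu$. With probability $1-o(1)$ in the planted experiment:
\begin{itemize}
\item[(i)] $\alpha_{A^*}(f)\le2$ and $L(f,e)\le\sqrt\delta\,n^2$;
\item[(ii)] each slot of $e$ is used by a fresh draw from $\nu_{A^*}$ with probability at most $(1+o(1))/s$;
\item[(iii)] each pair of slots of $e$ is used by such a draw with probability $o(1/s)$.
\end{itemize}
\end{Lemma}

\begin{proof}
Let $\xi=\delta^{1/4}$. Remove from $\mathcal G$ the outcomes in which an anchor or $f$ is a record $w$ whose role has $\tilde P(\cdot\mid w)$-probability below $\xi$. Also remove the outcomes with $f=\bot$ if $1-\lambda<\xi$. By (P1), this removes probability $O(\xi)$. On the remaining event, for each $(p,r)$, any $j\ge2$ variables among $f$ and the anchors have joint density at most $M^{j-1}$ with respect to the corresponding product of $\mu$ and copies of $\hat P$. Here $M=\delta n/\xi^2=o(s)$. This follows from (P1), (P2) and $\delta n\ge1$.

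We use a second-moment bound. Let $\varphi(x,a_1,\dots,a_h)\ge0$, where $x$ has a fixed law and the $a_i$ are independent draws from $\hat P$. Let $\varphi_G$ be its conditional expectation given $x$ and $(a_i)_{i\in G}$. Let $\bar\varphi$ be its average over all injective choices of the $a_i$ from $s'$ i.i.d.\ entries. Then
\begin{equation}\label{eq:var}
\E(\bar\varphi-\varphi_\emptyset)^2\le\sum_{G\ne\emptyset}(h/s')^{|G|}\,\E\varphi_G^2 .
\end{equation}
To see this, expand the square over two independent injections. Disjoint injections contribute zero. If they overlap in the index sets $G$ and $G'$, they contribute at most $(\E\varphi_G^2+\E\varphi_{G'}^2)/2$. A given $G$ occurs with probability at most $(h/s')^{|G|}$.

Apply \eqref{eq:var} to the density of $(f,\mathbf a)$ on $\mathcal G$ for fixed $(p,r)$, with $x=f$. Since $\E\varphi_G^2\le\sup\varphi_G\le M^{|G|}$, the right side is $o(1)$. The function $\bar\varphi$ is the corresponding part of the density of $(A^*,f)$. Summing over $(p,r)$ proves the first assertion.

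Since $\alpha_A(f)=\Pr[f\mid A^*=A]/\mu(f)$, the bound on $\alpha$ follows. For each $e$, the set $\{f:L(f,e)>\sqrt\delta n^2\}$ has $\mu$-measure at most $1/(\sqrt\delta n^2)$. By (P3), the probability that $\mathcal G$ holds and $f$ is a record in this set is at most $\sqrt\delta/\xi=o(1)$. If $\mathcal G$ holds and $f=\bot$, then $L\le1/\xi\le\sqrt\delta n^2$. This proves (i).

Let $\Lambda_0$ be the density of $A^*$. It is $1+o(1)$ with probability $1-o(1)$. Fix a kind $(\tau,\beta)$. On the event that this kind occurs, the block and the position $c$ of that anchor have density
\[
\Lambda_1(A,c)=s\,\nu_A(\text{kind $(\tau,\beta)$ occurs at }c)\,\Lambda_0(A)
\]
with respect to $\hat P^s$ and a uniform position. Apply \eqref{eq:var} with $x$ equal to that anchor and $s'=s-1$. By (P1), $\Lambda_1$ is within $o(1)$ in $L^1$ of the indicator that $c$ has role $\tau$. So $\Lambda_1\le1+o(1)$ outside planted probability $o(1)$, which proves (ii).

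For two kinds, the analogous density is $\Lambda_2=s(s-1)\nu_A(\text{both slots are used})\Lambda_0$. Let $\Lambda_2'$ be its part coming from $\mathcal G$. Applying \eqref{eq:var} with $x$ equal to the two anchors gives $\E(\Lambda_2')^2=O(M)$. The event $\Lambda_2>2\Lambda_2'$ has planted probability at most $2\Pr[\mathcal G^c]$. Outside it, the event $\Lambda_2>\sqrt{Ms}$ has planted probability $O(\sqrt{M/s})$. This proves (iii).
\end{proof}

\subsection*{Step 3: The ideal sequence}
Fix anchor data $A$ for one block. We define rows $e_1,e_2,\dots$, some of which are marked as \emph{spoiled}.

\textit{Templates.} For each $j\in[s]$, draw $\Delta$ candidate templates and one spare, independently from $\nu_A$. Regard a candidate as a hyperedge consisting of the vertex $j$ and its slots. Discard it if one of its slots lies in more than $(1+\eta)\Delta$ candidates, or if it shares two vertices with another candidate. Pad the remaining edges to size $q+2$ with private vertices. Partition them into $\lceil(1+2\eta)\Delta\rceil$ matchings, possibly empty, and choose one uniformly. Template $j$ is the chosen edge containing $j$. If there is none, use the spare and mark it as spoiled. For $j>s$, use independent templates from $\nu_A$, all spoiled.

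\textit{Indices.} Start with index $1$ in every row. Perform the following for $i=2,\dots,q$. Join two unspoiled rows if the anchor covering the current index of one is at the same position as the anchor covering $i$ in the other. We maintain that the current anchor owners of unspoiled rows have distinct positions. The anchors covering any fixed index also have distinct positions, because unspoiled rows use disjoint slots. So the graph has maximum degree two. Spoil at most $2s/\ell$ rows so that each remaining component has at most $\ell$ rows. Treat each spoiled row as its own component. Independently for each component, switch all its indices to $i$ with probability $1/i$. Any two unspoiled rows that could acquire the same owner are joined, so the invariant is preserved.

Given the templates, each final index is uniform. We record three further properties.

First, let $A\sim\hat P^s$. By Lemma~\ref{lem:plant} and Chebyshev's inequality, a given candidate is discarded with probability at most $\eta$, for large $\Delta$ and small $\delta$. Each retained candidate is chosen with probability $1/\lceil(1+2\eta)\Delta\rceil$. Therefore
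\begin{equation}\label{eq:marg}
\text{for every $j$, the law of $(A,e_j)$ is within $O(\eta)$ of the planted law of }(A^*,e).
\end{equation}
The expected number of spoiled rows among the first $s$ is at most $(\epsilon^2+O(\eta))s$.

Second, for any $A$, the density of $(e_1,\dots,e_s)$ with respect to $\nu_A^s$ is at most $(q(\Delta+1))^s$, since each template is one of $\Delta+1$ independent draws. Let $\omega_j$ be the conditional density of $e_j$ given $e_1,\dots,e_{j-1}$. Then $\sum_{j\le s}\E\ln\omega_j(e_j)\le s\ln(q(\Delta+1))$. The negative part of each $\ln\omega_j(e_j)$ has mean at most one. For large $K$, Markov's inequality gives
\begin{equation}\label{eq:trunc}
\sum_{j\ge1}\Pr[\omega_j(e_j)>K]\le\eta s ,
\end{equation}
where we used $\omega_j=1$ for $j>s$.

For the third property, run the construction independently in all blocks. Draw $b_1,\dots,b_J$ independently and uniformly from $[B]$. Let $E_t$ consist of $b_t$ and the next unused row of that block. We call $E_1,\dots,E_J$ the \emph{ideal sequence}, and write $r_t$ for the index of $E_t$. Condition on all anchor data, the entire choice of templates, and all $b_t$. For any functions $c_t:[q]\to[0,1]$ that are then fixed,
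\begin{equation}\label{eq:conc}
\Pr\Big[\sum_tc_t(r_t)>\sum_t\frac1q\sum_rc_t(r)+\epsilon n\Big]\le\exp(-2\gamma n).
\end{equation}
Indeed, let $r_t^{(i)}$ be the index after stage $i$. The quantities
\[
\Phi_i=\sum_t\Big(\frac iq\,c_t(r_t^{(i)})+\frac1q\sum_{r>i}c_t(r)\Big)
\]
form a martingale. Each increment is, conditionally, a sum of independent centered terms, one for each component. The squared lengths of their ranges sum to at most $\ell n$. Hoeffding's lemma, applied at each stage, gives \eqref{eq:conc}.

\subsection*{Step 4: The scheme}
For $E=(b,e)$, put $\nu(E)=\nu_{A_b}(e)/B$. Let $\Omega_t$ be the density, with respect to $\nu$, of the ideal $E_t$ given $E_1,\dots,E_{t-1}$. On block $b$, it equals the density $\omega_j$ of that block's next row. Define
\begin{align*}
\bar\Omega_t(E)&=\Omega_t(E)\,\mathbf 1\{\Omega_t(E)\le K\},\\
\bar L(f,E)&=L(f,e)\,\mathbf 1\{L(f,e)\le\sqrt\delta n^2,\ \alpha_{A_b}(f)\le2\},\\
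\alpha_t(f)&=\sum_E\nu(E)\bar\Omega_t(E)\bar L(f,E).
\end{align*}
The scheme generates a \emph{real} sequence. At time $t$, it outputs $E$ with probability
\[
T_t(E\mid f_t)=(1-\eta)\,\frac{\nu(E)\bar\Omega_t(E)\bar L(f_t,E)}{\max\{1,\alpha_t(f_t)\}} .
\]
We call this a \emph{hit}. With the remaining probability there is a \emph{miss}. In that case $E_t$ is drawn from the normalization of the measure
\[
\nu\Omega_t-\sum_f\mu(f)T_t(\cdot\mid f).
\]
This measure lies between $\eta\nu\Omega_t$ and $\nu\Omega_t$, because $\sum_f\mu(f)\bar L(f,E)\le1$. Under $P$, the real sequence therefore has exactly the ideal law.

Fix $z_0\in\mathcal Z$. The values to be released are the $z$-values of $E_1,\dots,E_J$, followed by $n-J$ copies of $z_0$. If $r_t$ is covered, give the value of $E_t$ to the anchor covering $r_t$, unless that record already has a value. If $r_t$ is free, step $t$ was a hit, and $f_t$ is a real record, give the value to $f_t$. Call these records \emph{served}. Under any $P'$, the record served by $E_t$ has the label $y_{r_t}$ of its pattern. Assign the remaining values to the unserved records in a fixed manner.

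The scheme \emph{aborts}, and releases $z_0$ for every record, in any of the following cases:
\begin{itemize}
\item a stream runs out, or the test of Step 5 rejects;
\item there are more than $\sqrt\eta\,n$ misses, or more than $\epsilon n$ unserved records;
\item the empirical law of the $J$ patterns is farther than $\epsilon$ from their law in the plan.
\end{itemize}

\subsection*{Step 5: The test}
Condition on the roles and anchor data. Inner products below are in $L^2(\nu)$. Put
\[
\rho(E)=\sum_f\mu'(f)\bar L(f,E),\qquad \chi=\|\rho-1\|^2=\|\rho\|^2-2\langle\rho,1\rangle+1 .
\]
Estimate $\langle\rho,1\rangle$ by the mean of $\langle\bar L(f,\cdot),1\rangle\in[0,2]$ over the test stream. Estimate $\|\rho\|^2$ by the mean of $\psi(f,f')=\langle\bar L(f,\cdot),\bar L(f',\cdot)\rangle$ over pairs of distinct stream positions.

Since $0\le\psi\le2\sqrt\delta n^2$, we have $\E\psi^2\le2\sqrt\delta n^2\|\rho\|^2$. The second-moment operator of $\bar L(f,\cdot)$ has Hilbert--Schmidt norm $(\E\psi^2)^{1/2}$. Hence $\E\langle\bar L(f,\cdot),\rho\rangle^2\le(\E\psi^2)^{1/2}\|\rho\|^2$, and the second estimator has variance at most
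\[
\frac4{J'}(\E\psi^2)^{1/2}\|\rho\|^2+\frac{2\,\E\psi^2}{J'(J'-1)}=o(1)(1+\chi)^2 .
\]
So the resulting estimate $\hat\chi$ has error $o(1)(1+\chi)$ with probability $1-o(1)$. The test rejects if $\hat\chi>\kappa^2/2$. Whenever $\chi>\kappa^2$, it rejects with probability $1-o(1)$.

Under $P$, we have $0\le\rho\le1$, and Lemma~\ref{lem:plant} gives $\E\langle1-\rho,1\rangle=o(1)$. Thus $\E\chi=o(1)$, and the test accepts with probability $1-o(1)$.

\subsection*{Step 6: Distortion under $P$}
A hit at time $t$ has probability $(1-\eta)\E\min\{1,\alpha_t(f)\}$, where $f\sim\mu$ is independent of the ideal sequence. Let $j_b$ be the number of the next row in block $b$. Given $f$ and $b_1,\dots,b_{t-1}$, the variable $\alpha_t(f)$ is an average of $B$ independent terms in $[0,2K]$, one from each block. Write $M_{j_b}(f)$ for their means. For $B\ge4K^2/\eta^2$, the expected deviation of $\alpha_t(f)$ from its conditional mean is at most $\eta$.

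Draw $f'$ from $\Pr[\cdot\mid e_j]$. Then $\mu(f)M_j(f)$ is the probability that $f'=f$ and that neither truncation in Step 4 applies to $(f',e_j)$. By \eqref{eq:marg} and Lemma~\ref{lem:plant},
\[
\sum_f\mu(f)\,|M_j(f)-1|\le O(\eta)+\Pr[\omega_j(e_j)>K].
\]
Averaging over $b$ is the same as evaluating at the uniform block $b_t$, and the sequence uses each row of each block at most once. Summing over $t$ and applying \eqref{eq:trunc}, the expected number of misses is $O(\eta n)$.

The number of rows whose anchor owner was already served is at most the number of spoiled rows. With probability $1-o(1)$, no block uses more than $s$ rows. If the streams are simulated, the expected number of rows with a free index is $O(\eta n)$. Hence the expected number of unserved records is at most $(\epsilon^2+O(\eta))n$.

The pattern frequencies among the first $s$ rows of all blocks are an average of $B$ i.i.d.\ vectors. By \eqref{eq:marg}, their mean is within $O(\eta)$ of the plan. The sequence omits an $O(\eta)$ fraction of these rows. By Markov's and Chebyshev's inequalities, the total probability of aborting is at most $2\epsilon$ for our choice of constants.

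Finally, $\mu(f)T_t(E\mid f)\le\nu(E)\Omega_t(E)\Pr[f\mid e]$. By \eqref{eq:marg}, the served records therefore contribute at most the distortion of the plan plus $O(\eta)$. Aborting contributes at most $2\epsilon$, and unserved records otherwise contribute at most $\epsilon$. This proves the distortion bound.

\subsection*{Step 7: Privacy under every $P'$}
Tell the adversary whether the scheme aborted. On an abort, its actions form a fixed vector. By Hoeffding's inequality, the unconditional probability that this vector has average gain above $V_u^0(P')+\epsilon$ is $o(1)$.

Because of the initial shuffle, the pairs $(Y_i,Z_i)$ are exchangeable, also conditionally on not aborting. We may therefore present the released values by applying an independent uniform permutation to the list in Step 4. Fix that permutation. The adversary's action $\hat y_t$ for row $t$ is then a function of the templates. Put $c_t(r)=u(y_r,\hat y_t)$, with $y_r$ taken from the pattern of $E_t$. Let $\mathcal E$ be the event in \eqref{eq:conc}. For all anchor data, it has ideal probability at most $\exp(-2\gamma n)$.

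Condition on the roles and anchor data. By Step 5, we may assume $\chi\le\kappa^2$. Given the past, a hit with output $E$ has probability at most $\nu(E)\bar\Omega_t(E)\rho(E)$. A miss with output $E$ has probability at most $\nu(E)\Omega_t(E)/\eta$. Thus, for each $F\subseteq[J]$,
\[
\Pr_{\rm real}[\mathcal E,\ \text{the set of misses is }F]\le\eta^{-|F|}\,\E_{\rm ideal}\Big[\mathbf 1_{\mathcal E}\prod_{t\notin F}\rho(E_t)\mathbf 1\{\Omega_t(E_t)\le K\}\Big].
\]
Each factor in the product has conditional second moment at most
\[
1+K\sum_E\nu(E)\,|\rho(E)^2-1|\le1+3K\kappa=1+\gamma/2 .
\]
By the Cauchy--Schwarz inequality, the expectation is at most $\exp(-3\gamma n/4)$. Sum over $|F|\le\sqrt\eta\,n$ and use \eqref{eq:eta}. The probability that $\mathcal E$ occurs without an abort is at most $\exp(-\gamma n/2)=o(1)$.

Suppose there is no abort and $\mathcal E$ fails. The pattern check gives $\sum_t\frac1q\sum_rc_t(r)\le n(\E\val_u(p)+\epsilon)$. Unserved records add at most $\epsilon n$ to the gain. So the average gain is at most $\E\val_u(p)+3\epsilon$. Combining the cases,
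\[
V_u(g^*,P')\le\max\{\E\val_u(p),V_u^0(P')\}+3\epsilon+o(1),
\]
uniformly in $P'$ and $u$. \qed

\section{Proof of Theorem~\ref{thm:single}}\label{app:single}
Write $V^0=V_u^0(P)$. Releasing constants with probability $\theta$ changes a privacy level $v'$ to $(1-\theta)v'+\theta V^0$, and adds at most $\theta$ to the distortion. Since $v>V^0$, small changes in the level cost little distortion, uniformly in $k$.

\textbf{Upper bound.}
Take $q$ with $F_q(R,v)<\infty$, an optimal $t$, and optimal single-attribute laws. Mix each law slightly with an independent one, so that all nontrivial constraints in \eqref{eq:rates} are strict. Choose $p\sim t$, and draw the entries and $z$ from the $k$-fold product of its law. With a uniform index $r$, this defines $(e,f)$, and balance gives (P1).

By the law of large numbers, the information densities in (P2) and (P3) are at most $k((j-1)R-\theta)$ and $k(2R-\theta)$ for some $\theta>0$, outside an event of probability tending to zero. So for every fixed $\delta$ and large $k$, this is a $(q,\delta)$-plan for $n_k$ records. Proposition~\ref{prop:realize} and the first paragraph give $\limsup_kD_{n_k}(v)\le F_q(R,v)$.

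\textbf{Lower bound.}
Take nearly optimal schemes at level $v$, along a subsequence attaining the lower limit. Modify them to have level $v-2\epsilon$, at a distortion cost of $2\epsilon/(v-V^0)$. Fix $q\ge m/\epsilon^2$. Apply Theorem~\ref{thm:main}(a) and Proposition~\ref{prop:extract}, with $\delta_k\to0$ slowly. This gives $(q,\delta_k)$-plans for $\exp(kR+o(k))$ records, with value at most $v$ and the distortion of the modified schemes. Along a further subsequence, their pattern laws converge to some $t$. It is balanced and satisfies $\sum_pt_p\val_u(p)\le v$.

Condition on a pattern with $t_p>0$. Draw the records for its free indices conditionally independently given $(\mathbf a,z)$. Since the owner has law $P$ and $r$ is uniform, each entry with label $y$ has density bounded uniformly in $k$ with respect to $Q_y^{k}$.

Consider $j\ge2$ entries, at most one of them free. By (P2), their relative entropy with respect to the product of the laws $Q_y^k$ is at most $(j-1)kR+o(k)$. By (P3), a free entry $f$ with label $y$ satisfies
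\[
\E\,\mathrm{KL}\big(\Pr[f\in\cdot\mid\mathbf a,z]\,\big\|\,Q_y^k\big)\le2kR+o(k).
\]
In both bounds the exceptional event contributes $o(k)$. This follows from convexity of relative entropy, since the event has vanishing probability and every entry lies in the support of its law $Q_y^k$.

Now select one of the $k$ coordinates uniformly. Relative entropy with respect to a product measure is superadditive over coordinates, and it is convex. Hence the selected coordinates have marginals tending to $Q_y$, and they satisfy \eqref{eq:rates} up to $o(1)$. Every limit point of their joint law is feasible for $c_p(R)$. The limiting distortion of the plans is therefore at least $\sum_pt_pc_p(R)\ge F_q(R,v)$. Letting $\epsilon\downarrow0$ gives $\liminf_kD_{n_k}(v)\ge\inf_qF_q(R,v)$. \qed

\end{document}
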